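\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Dimension Reduction for the Vertices of Robust Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polytope has robustness at least $\gamma$ if the distance from each vertex to the convex hull of the other vertices is at least $\gamma$ times the diameter. We ask how far the dimension of such a polytope can be reduced without losing any of its $K$ vertices, when the linear map may be chosen with full knowledge of the polytope. We determine the worst case with sharp leading constants.

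For a polytope in $\R^m$ the optimal target dimension $k$ satisfies $1/k-1/m\sim\gamma^2/\ln(K/k)$, provided that $k$ and $m-k$ are much larger than $\ln K$ and $k=o(K)$. If $m$ is unrestricted, the optimal dimension is $(1+o(1))\gamma^{-2}\ln(K\gamma^2)$ as $\gamma\to0$ and $K\gamma^2\to\infty$. We also find its constant for each fixed $\gamma<1/\sqrt2$. Reduction first becomes possible at a much smaller scale: when $\gamma\to0$ and $1/\gamma=K^{o(1)}$, the largest dimension in which it can be impossible to remove even one dimension is $(\sqrt2+o(1))\gamma^{-1}\ln K$. In all these cases a Gaussian matrix attains the optimum. As an application, we bound the number of low-dimensional random projections needed to reveal every vertex.
\end{abstract}

\section{Introduction}

In this article we determine how many dimensions a linear map must retain if it is to keep all vertices of a robust convex hull. Let $S\subset\R^m$ be a set of $n$ points with diameter $R>0$. Let $\overline S$ be the set of vertices of $\conv(S)$, and suppose $|\overline S|\le K$. Following \citet{AKZ}, put
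\[
\Gamma_*=\min_{v\in\overline S}d\big(v,\conv(\overline S\setminus\{v\})\big),\qquad \gamma_*=\Gamma_*/R .
\]
We call $\gamma_*$ the {\it robustness}. A linear map $T$ {\it loses} the vertex $v$ if $Tv\in T\conv(\overline S\setminus\{v\})$. It is {\it faithful} if it loses no vertex.

Awasthi, Kalantari and Zhang use $\gamma_*$ to bound the complexity of their All Vertex Triangle Algorithm, and they propose running that algorithm on random projections of $S$. Their Corollary 2, which builds on \citet{VPL}, calls for $O(\gamma_*^{-4}\ln n)$ dimensions. Standard arguments improve this to $O(\gamma_*^{-2}\ln K)$. One can use the preservation of margins \citep{AV}, or the escape theorem of \citet{Gor} as in the work of \citet{BMR} on keeping convex sets disjoint. For one fixed cone and a random map the phase transition is known \citep{ALMT}, and \citet{DT} give sharp thresholds for the faces of randomly projected simplices and cross-polytopes.

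These results do not say what a well-chosen map can do, and the difference can be large. A simplex needs order $\ln K$ random dimensions, yet it can be mapped linearly onto a planar $K$-gon. The same example shows that the known optimal bounds for preserving distances, see \citet{LN} and \citet{Jain}, give no lower bound for preserving vertices. There are topological obstructions to faithful maps \citep{RS}, but they concern particular combinatorial types and do not involve robustness. To our knowledge the following quantity has not been studied.

\begin{definition}
The {\it critical robustness} $\gamma_c(m,k,K)$ is the supremum of $\gamma_*$ over all polytopes in $\R^m$ with at most $K$ vertices that have no faithful linear map into $\R^k$.
\end{definition}

Throughout, $1\le k<m$, and we write
\[
j=m-k,\qquad \lambda=\ln K,\qquad \Lambda=\ln(K/k),\qquad \varphi(s,t)=t-s-s\ln(t/s),
\]
with $\varphi(0,t)=t$. Our main result has three parts, according to whether few dimensions are kept, many are both kept and removed, or few are removed.

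\begin{thm}\label{main}
Let $K\to\infty$ and $\lambda=o(m)$.

(1) If $k/\lambda\to\kappa\in(2e,\infty)$, then $\gamma_c\to\alpha^{-1/2}$, where $\alpha\in(2,\kappa)$ solves $\varphi(\kappa,\alpha)=2$.

(2) If $\lambda=o(k)$, $\lambda=o(j)$ and $k=o(K)$, then
\[
\gamma_c\sim\sqrt{\Big(\frac1k-\frac1m\Big)\ln\frac Kk}.
\]

(3) If $j/\lambda\to\nu\in[0,\infty)$ and $\ln m=o(\lambda)$, then $\gamma_c\sim\sqrt\beta\,\lambda/m$, where $\beta>\nu$ solves $\varphi(\nu,\beta)=2$.

In each case, for fixed $\eta>0$, a standard Gaussian $k\times m$ matrix is faithful with probability $1-o(1)$ for any given polytope with at most $K$ vertices and $\gamma_*\ge(1+\eta)\gamma_c$.
\end{thm}

Thus in the worst case, knowing the polytope does not improve even the leading constant. Table \ref{tab} lists the main consequences. They show two different scales. From dimension $\sqrt2\,\gamma^{-1}\ln K$ on, some reduction is always possible, although a polytope of high dimension may need about $\gamma^{-2}\ln K$ dimensions.

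\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Worst-case quantity & Conditions & Asymptotic value\\
\hline
Least faithful dimension & $\gamma<1/\sqrt2$ fixed & $\theta\,\gamma^{-2}\ln K$\\
Least faithful dimension & $\gamma\to0$, $K\gamma^2\to\infty$ & $\gamma^{-2}\ln(K\gamma^2)$\\
Largest dimension with no reduction & $\gamma\to0$, $1/\gamma=K^{o(1)}$ & $\sqrt2\,\gamma^{-1}\ln K$\\
Chance that a vertex survives on a random line & $\gamma<1/\sqrt2$ fixed & $K^{-1/(2\gamma^2)+o(1)}$\\
\hline
\end{tabular}
\caption{Polytopes with at most $K$ vertices and $\gamma_*\ge\gamma$. Here $\theta\in(1,e)$ solves $\theta\ln\theta-\theta+1=2\gamma^2$.}\label{tab}
\end{table}

Section \ref{review} collects the known results that we use. Section \ref{upper} proves the upper bounds in Theorem \ref{main} by comparing the cone at a vertex with a circular cone. Section \ref{lower} proves the lower bounds, with one construction for each part. Section \ref{apps} derives the entries of the table.

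\section{Review of Geometric and Probabilistic Tools}\label{review}

We write $P_N$ for the orthogonal projection onto a subspace $N$. The {\it volume radius} $\vrad(A)$ of a set in a $k$-dimensional space is the radius of a ball with the same $k$-volume. The symbol $\chi_d$ denotes the length of a standard Gaussian vector in $\R^d$, and $\chi_k,\chi_j$ are always independent. ``With high probability'' means with probability $1-o(1)$. Implied constants may depend on parameters that have been fixed.

\begin{prop}\label{geo}
The following are classical; see \citet{Sch} for convex geometry and \citet{Sid} for (iv).

(i) {\rm (Jung)} A set of diameter $R$ lies in a ball of radius $R/\sqrt2$.

(ii) {\rm (Alexandrov)} Let $B\subset\R^d$ be compact and convex, $W$ a uniformly random $k$-dimensional subspace and $\omega$ a uniformly random unit vector. Then
$\big(\E\vrad(P_WB)^k\big)^{1/k}\le\E\max_{b\in B}\ip\omega b$.

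(iii) {\rm (Blaschke--Santal\'o)} An origin-symmetric convex body $Q$ and its polar satisfy $\vrad(Q)\vrad(Q^\circ)\le1$.

(iv) {\rm (\v Sid\'ak)} The standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
\end{prop}

\begin{prop}\label{chi}
(i) For $0<\eta<1$, $\Pr(|\chi_d^2-d|\ge\eta d)\le2e^{-\eta^2d/8}$.

(ii) Suppose $K\to\infty$, $d\ge1$ and $d/\lambda\to s\in[0,\infty)$. For fixed $t>s$,
$\Pr(\chi_d^2\ge t\lambda)=K^{-\varphi(s,t)/2+o(1)}$.
For fixed $0<t<s$, the same formula holds for $\Pr(\chi_d^2\le t\lambda)$.

(iii) Take $e^{o(d)}$ independent vectors in $\R^d$, $d\to\infty$, whose coordinates are independent, centered, uniformly sub-Gaussian and of variance $1+o(1)$. With high probability all squared lengths are $(1+o(1))d$ and all pairwise inner products are $o(d)$. The same holds for standard Gaussian vectors in subspaces of dimension $(1-o(1))d$.
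\end{prop}

Parts (i) and (iii) are instances of Bernstein's inequality \citep{Ver}. Part (ii) follows from the chi-square density and Stirling's formula.

\begin{prop}[\citealp{HW,BEHW}]\label{net}
There is an absolute constant $C_0$ with the following property. Consider a probability distribution on $\R^d$ and a family of sets of VC-dimension at most $D$. Let $\varepsilon\le1/2$. With probability at least $1-e^{-D}$, an independent sample of size at least $C_0(D/\varepsilon)\ln(1/\varepsilon)$ meets every member of the family that has probability at least $\varepsilon$.
\end{prop}

We use this for halfspaces and intersections of two halfspaces, with $D=O(d)$, and for the sets $\{x:x^TQx\ge s\}$, with $D=O(d^2)$. We always take $D\ge d$.

The next two lemmas are standard estimates in the style of \citet{Glu} and \citet{BP}. We include proofs because the constants matter here.

\begin{lemma}\label{cloud}
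If $M/d\to\infty$, then with probability at least $1-e^{-d}$ the convex hull of $M$ independent standard Gaussian vectors in $\R^d$ contains the centered ball of radius $(1-o(1))\sqrt{2\ln(M/d)}$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For a unit vector $u$, the halfspace $\ip xu\ge\sqrt{2(1-\eta)\ln(M/d)}$ has probability at least $(d/M)^{1-\eta/2}$ once $M/d$ is large. By Proposition \ref{net} the sample meets all these halfspaces, which bounds its support function from below.
\end{proof}

\begin{lemma}\label{vol}
Let $k\to\infty$ and $K/k\to\infty$. The convex hull of at most $K$ points in a ball of radius $r$ in $\R^k$ has volume radius at most $(1+o(1))\,r\sqrt{2\Lambda/k}$.
\end{lemma}

\begin{proof}
Center the ball at $0$ and let $Q$ be the hull of the points and their negatives. We may assume $Q$ has interior. Put $t=\sqrt{2\Lambda}$. The set $rtQ^\circ$ is an intersection of at most $K$ symmetric slabs, each of Gaussian measure at least $1-k/(Kt)$. By \v Sid\'ak's inequality its measure is $e^{-o(k)}$. The centered ball of the same volume has at least this measure, so Proposition \ref{chi}(i) gives $\vrad(rtQ^\circ)\ge(1-o(1))\sqrt k$. Now apply Proposition \ref{geo}(iii).
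\end{proof}

\section{Survival of Vertices Under Random Projections}\label{upper}

Let $T$ be a standard Gaussian $k\times m$ matrix. Its kernel $N$ is a uniformly random $j$-dimensional subspace, and $T$ loses $v$ exactly when $v+N$ meets $\conv(\overline S\setminus\{v\})$. The probability of this event is a Grassmann angle of the cone at $v$; see \citet{GKZ}. The recent preprint \citep{Cones} compares Grassmann angles with those of circular cones through a conic Alexandrov--Fenchel inequality. Our comparison is in the same spirit, but it works with a Euclidean cross-section and needs only Proposition \ref{geo}(ii).

Assume $\gamma_*\ge\gamma>0$, put $\Gamma=\gamma R$, and translate so that $v=0$. There is a unit vector $u$ with $\ip ux\ge\Gamma$ for every other vertex $x$. Define the {\it base} at $v$ by
\[
B=\conv\Big\{\frac{\Gamma x}{\ip ux}-\Gamma u:\ x\in\overline S\setminus\{v\}\Big\}\subset u^\perp .
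\]
The sets $\Gamma u+B$ and $\conv(\overline S\setminus\{v\})$ generate the same cone and do not contain $0$. Hence $v$ is lost exactly when $N$ meets $\Gamma u+B$. Since $\Gamma u+B\subset\conv(S)$, the base lies in a ball of radius $R/\sqrt2$. Set
\[
\Psi(\rho)=\Pr(\Gamma\chi_k\le\rho\chi_j).
\]

\begin{lemma}\label{compare}
Let $W$ be a uniformly random $k$-dimensional subspace of $u^\perp$, and $\omega$ a uniformly random unit vector of $u^\perp$. Then
\[
\Pr(T\text{ loses }v)\ \le\ \E\,\Psi\big(\vrad(P_WB)\big)\ \le\ \Psi\Big(\E\max_{b\in B}\ip\omega b\Big).
\]
\end{lemma}

\begin{proof}
Almost surely $N_0=N\cap u^\perp$ has dimension $j-1$. Let $W$ be its orthogonal complement in $u^\perp$. There is a unique $y\in W$ with
\[
N\cap(\Gamma u+u^\perp)=\Gamma u+y+N_0 ,
\]
and $v$ is lost if and only if $y\in P_WB$.

The vector $\Gamma u+y$ is the shortest vector of $N$ with $u$-component $\Gamma$, so it is a multiple of $P_Nu$. Therefore $\|y\|/\Gamma=\|P_{N^\perp}u\|/\|P_Nu\|$, which has the law of $\chi_k/\chi_j$. The law of $(W,y)$ is invariant under the orthogonal group of $u^\perp$, and this group acts transitively on the pairs with a given $\|y\|$. It follows that $W$ is uniform and that, given $W$, the vector $y$ has the law of $\Gamma g/\chi_j$, where $g$ is an independent standard Gaussian vector in $W$.

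This conditional law is a mixture of centered spherical Gaussians, so its density is radially nonincreasing. Among sets of a given volume, a centered ball therefore has the largest probability. This proves the first inequality.

For the same reason, the probability of a centered ball is a concave increasing function of its volume. That is, $s\mapsto\Psi(s^{1/k})$ is concave and increasing. Jensen's inequality and Proposition \ref{geo}(ii) give the second inequality.
\end{proof}

\begin{thm}\label{survive}
Let $m\ge3$, and suppose $\conv(S)$ has at most $K$ vertices and $\gamma_*\ge\gamma>0$. For every vertex $v$,
\begin{equation}\label{loss}
\Pr(T\text{ loses }v)\le\Pr\Big(\frac{\chi_k^2}{\chi_{m-k}^2}\le\frac{\ln K}{(m-2)\gamma^2}\Big).
\end{equation}
\end{thm}

\begin{proof}
The base is the hull of fewer than $K$ points in a ball of radius $R/\sqrt2$. For a standard Gaussian vector $g\in u^\perp$ we thus have $\E\max_{b\in B}\ip gb\le(R/\sqrt2)\sqrt{2\lambda}$. Also $\E\|g\|\ge\sqrt{m-2}$. Hence $\E\max_{b\in B}\ip\omega b\le R\sqrt{\lambda/(m-2)}$, and Lemma \ref{compare} applies.
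\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Suppose $\gamma$ exceeds the claimed value of $\gamma_c$ by a fixed factor. We show that each vertex is lost with probability $o(1/K)$, so that $T$ is faithful with high probability. Below, $\eta>0$ is a sufficiently small constant.

(1): Choose $\eta$ with $(1+\eta)/\gamma^2<\alpha$. The right side of (\ref{loss}) is at most
\[
\Pr\big(\chi_j^2>(1+\eta)(m-2)\big)+\Pr\big(\chi_k^2\le(1+\eta)\lambda/\gamma^2\big).
\]
The first term is $e^{-\Omega(m)}$. The second is $K^{-1-\Omega(1)}$, because $\varphi(\kappa,\cdot)$ is decreasing on $(0,\kappa)$.

(2): We may assume $\gamma\ge(1+3\eta)\sqrt{\Lambda j/(mk)}$. By Proposition \ref{chi}(i), $P_W$ multiplies the length of a fixed vector by at most $(1+\eta)\sqrt{k/m}$, except with probability $e^{-\Omega(k)}$. Apply this to the generating points of $B$, measured from the center of their enclosing ball. Lemma \ref{vol} then gives $\vrad(P_WB)\le(1+2\eta)R\sqrt{\Lambda/m}$, except with probability $Ke^{-\Omega(k)}$. By the first inequality of Lemma \ref{compare}, the probability of losing $v$ is at most
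\[
Ke^{-\Omega(k)}+\Pr\Big(\frac{\chi_k}{\chi_j}\le\frac{1+2\eta}{1+3\eta}\sqrt{\frac kj}\Big)
\le Ke^{-\Omega(k)}+e^{-\Omega(\min\{k,j\})}=o(1/K).
\]

(3): The right side of (\ref{loss}) is at most
\[
\Pr\big(\chi_k^2<(1-\eta)m\big)+\Pr\big(\chi_j^2\ge(1-\eta)m(m-2)\gamma^2/\lambda\big).
\]
The first term is $e^{-\Omega(m)}$. The threshold in the second is at least $\beta'\lambda$ for a constant $\beta'>\beta$, so that term is $K^{-1-\Omega(1)}$. This argument does not use the hypothesis $\ln m=o(\lambda)$.
\end{proof}

\section{Robust Convex Hulls with No Faithful Projection}\label{lower}

The kernel of a linear map $\R^d\to\R^k$ contains a subspace of dimension $d-k$. It therefore suffices to construct a set $S\subset\R^d$ in convex position, with $d\le m$, such that
\begin{equation}\label{goal}
\text{for every $N$ of dimension $d-k$, some $p\in S$ has }(p+N)\cap\conv(S\setminus\{p\})\neq\emptyset .
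\end{equation}
Each construction consists of {\it base points} and {\it apexes}, and the lost vertex $p$ is always an apex. Trace identities and random test vectors are used to handle all maps at once, as they are for distances in \citet{LN}.

\begin{remark}\label{basepts}
In each construction, Proposition \ref{chi}(iii) gives the following with high probability. Base points have squared length $1/2+o(1)$ and inner product $o(1)$ with all other points of $S$. Apexes have squared length at most $1/2$ and pairwise inner products $o(1)$. Hence $R=1+o(1)$, and every base point is at distance at least $1/\sqrt2-o(1)$ from the hull of the other points. To bound the robustness, only the apexes need to be checked.
\end{remark}

\subsection{Keeping Few Dimensions}

Here the base points surround a ball, and every projection moves some apex into that ball.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(1)]
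Fix $\gamma<\alpha^{-1/2}$ and $t$ with $\alpha<t<\min\{\kappa,\gamma^{-2}\}$. Let $d=\min\{m,\lceil\lambda^2\rceil\}$. Take $\lfloor K/2\rfloor$ base points $g/\sqrt{2d}$ and $\lfloor K/2\rfloor$ apexes $\gamma g/\sqrt d$, each from its own standard Gaussian vector $g\in\R^d$. With high probability the functional $p/\|p\|$ separates each apex $p$ from all other points by $\gamma-o(1)$, so $\gamma_*\ge\gamma-o(1)$. By Lemma \ref{cloud}, the hull of the base points contains the centered ball of radius $(1-o(1))\sqrt{\lambda/d}$.

For each $N$ of dimension $d-k$, the set $\{g:\|P_{N^\perp}g\|^2\le t\lambda\}$ has probability $K^{-\varphi(\kappa,t)/2+o(1)}$, and $\varphi(\kappa,t)<2$. These sets have VC-dimension $O(d^2)=K^{o(1)}$. By Proposition \ref{net}, with high probability every $N$ has an apex $p$ with $\|P_{N^\perp}p\|^2\le\gamma^2t\lambda/d$. Since $\gamma^2t<1$, the point $P_{N^\perp}p\in p+N$ lies in the ball. This proves (\ref{goal}).
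\end{proof}

\subsection{Keeping and Removing Many Dimensions}

When $k$ is comparable to $m$, an apex above a ball no longer gives the right constant. We need a flat disc under each apex. A separate set of base points for each apex would cost a factor of $m$ in the number of vertices, so we make one set serve all coordinate directions.

\begin{lemma}\label{flat}
Fix $\eta\in(0,1)$, and suppose $M/d\to\infty$ and $\ln M=o(d)$. There are a set $Z$ of $M$ points in $\R^d$ and a positive number $h=o(1)$ such that:

(i) the points have squared lengths $1/2+o(1)$, pairwise inner products $o(1)$, and all coordinates at most $h$;

(ii) for every $i$, $\conv(Z)$ contains the disc $\{he_i+y:\ y\perp e_i,\ \|y\|\le\rho\}$, where $\rho^2\sim\dfrac{\ln(M/d)}{(1+4\eta)d}$.
\end{lemma}

\begin{proof}
Define $t>0$ by $(1/2+2\eta)t^2=\ln(M/d)$, and put $\delta=e^{-\eta t^2}$. From a standard Gaussian vector $g$, form $\xi$ independently in each coordinate. With probability $\delta$, let $\xi_i=\pm2t$ with a random sign. Otherwise let $\xi_i$ be the point of $[-2t,2t]$ nearest to $g_i$. The coordinates are symmetric, have variance $1+o(1)$, and satisfy $\Pr(|\xi_i|>s)\le3e^{-\eta s^2/4}$. We claim that for large $t$ and every unit vector $u$,
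\begin{equation}\label{tail}
\Pr(\ip\xi u\ge t-2)\ge\tfrac12e^{-t^2/2-t}.
\end{equation}

Change the measure so that $g$ has mean $tu$, and let $\zeta$ denote a standard normal variable. The differences $D_i=\xi_i-g_i$ are independent. Since $|tu_i|\le t$,
\[
\E D_i^2\le\delta\,\E(3t+|\zeta|)^2+\E(|\zeta|-t)_+^2=o(1).
\]
The expected error from clipping $a+\zeta$ to $[-2t,2t]$ is zero at $a=0$, and its derivative in $a$ is $-\Pr(|a+\zeta|>2t)$. Consequently
\[
|\E D_i|\le t|u_i|\big(\delta+\Pr(|\zeta|>t)\big).
\]
Thus $\sum_iu_iD_i$ has mean $o(1)$ and variance $o(1)$, uniformly in $u$. Under the new measure, the event that $|\ip gu-t|\le1$ and $|\sum_iu_iD_i|\le1$ has probability at least $1/2$. On this event $\ip\xi u\ge t-2$, and the density of the old measure with respect to the new one is $e^{t^2/2-t\ip gu}\ge e^{-t^2/2-t}$. This proves (\ref{tail}).

If $u\perp e_i$, independence shows that the set $\{\xi:\xi_i\ge2t,\ \ip\xi u\ge t-2\}$ has probability at least $\varepsilon=\frac\delta4e^{-t^2/2-t}$. We have $\varepsilon M/d=\frac14e^{\eta t^2-t}$, while $\ln(1/\varepsilon)=O(t^2)$. By Proposition \ref{net}, $M$ independent copies of $\xi$ meet all these sets with high probability. For every $i$, the hull of the copies with $\xi_i=2t$ then contains the disc of radius $t-2$ about $2te_i$.

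Divide the sample by $\sqrt{2d}$, and set $h=2t/\sqrt{2d}$ and $\rho=(t-2)/\sqrt{2d}$. This gives (ii), and Proposition \ref{chi}(iii) gives (i).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(2)]
Let $d=\min\{m,\lceil k\Lambda\rceil\}$ and $M=K-d$. Then $\ln(M/d)\sim\Lambda$, $\ln M=o(d)$ and $1/k-1/d\sim1/k-1/m$. Take the set $Z$ of Lemma \ref{flat} as base points. Add the $d$ apexes $(h+\gamma)e_i$, where
\[
\gamma=\rho\sqrt{\frac{d-k}{k}}\sim\sqrt{\frac{\Lambda}{1+4\eta}\Big(\frac1k-\frac1m\Big)}=o(1).
\]
The $i$-th coordinate separates the $i$-th apex from all other points by $\gamma$. Hence $\gamma_*\ge(1-o(1))\gamma$.

Let $N$ have dimension $d-k$. Since $\sum_i\|P_Ne_i\|^2=d-k$, some $i$ has $\|P_Ne_i\|^2\ge(d-k)/d$. The vector $b=\gamma P_Ne_i/\|P_Ne_i\|^2\in N$ satisfies $b_i=\gamma$ and $\|b\|^2-\gamma^2\le\gamma^2k/(d-k)=\rho^2$. So $(h+\gamma)e_i-b$ lies in the $i$-th disc. This proves (\ref{goal}), and $\eta$ is arbitrary.
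\end{proof}

\subsection{Removing Few Dimensions}

To match the union bound in part (3) we need $K^{1-o(1)}$ apexes, each lying over $K^{1-o(1)}$ base points. Moreover, an apex now has height of order $\lambda/m$, far less than the radius $\sqrt{\lambda/m}$ of its base. We place many apexes around one tiny polytope in a subspace of dimension $O(\lambda)$. The base points extend this polytope in the orthogonal directions, where they do not affect the heights of these apexes.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(3)]
Fix $\beta_0\in(\nu,\beta)$. Then fix $\eta\in(0,1/10)$ with $\varphi(\nu,\beta_0)<2-4\eta$, and a constant $C>\nu+1$ that is large in terms of $\eta$. Put
\[
a=\lceil C\lambda\rceil,\quad
\gamma=(1-6\eta)\sqrt{\beta_0}\,\frac\lambda m,\quad
h=\frac{9C}{\eta}\gamma,\quad
\rho=\sqrt{(1-3\eta)\frac\lambda m},\quad
\tau=\Big(\frac\lambda m\Big)^{1/4}.
\]
For $l=1,\dots,m$, let $E_l$ be the span of the coordinate vectors with indices $l,\dots,l+a-1$ modulo $m$, and let $\Pi_l=P_{E_l}$. All random choices below are independent. Fewer than $K$ standard Gaussian vectors will be drawn from the spaces $E_l$. As $C$ is large, with high probability all of them have squared length at most $(1+\eta)a$.

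\medskip\noindent{\bf Step 1. Directions.}
Draw $\lfloor K^{1-\eta}\rfloor$ standard Gaussian vectors in each $E_l$, and let $U_l$ be the set of their normalizations. We claim that with high probability, for every $j$-dimensional $N$ there are a unit vector $x\in N$, an index $l$ and $u\in U_l$ such that
\begin{equation}\label{dir}
\ip xu\ge\sqrt{\frac{\beta_0\lambda}{(1+\eta)m}}
\qquad\text{and}\qquad
\ip xu\ge\frac{\|\Pi_lx\|}{2\sqrt C}.
\end{equation}

Let $Q$ be a positive semidefinite operator on $E_l$ of rank at most $j$ and trace at least $j$. In an eigenbasis, $g^TQg=\sum_{r\le j}q_rg_r^2$. The average of this sum over the $j$ cyclic shifts of $(g_1,\dots,g_j)$ is at least $\sum_{r\le j}g_r^2$. Therefore, for large $K$,
\[
\Pr(g^TQg\ge\beta_0\lambda)\ge\frac1j\Pr(\chi_j^2\ge\beta_0\lambda)\ge K^{-1+2\eta}.
\]
By Proposition \ref{net}, with high probability the sample in each $E_l$ meets all such sets $\{g^TQg\ge\beta_0\lambda\}$. By Lemma \ref{cloud}, each sample also has the centered ball of radius $\sqrt\lambda$ in its hull.

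Given $N$, the traces of the operators $\Pi_lP_N\Pi_l$ sum to $aj$. So for some $l$, the operator $Q=(m/a)\Pi_lP_N\Pi_l$ has trace at least $j$. This yields $u_0\in U_l$ with $\|P_Nu_0\|^2\ge\beta_0\lambda/((1+\eta)m)$. Let $x=P_Nu_0/\|P_Nu_0\|$, and let $u\in U_l$ maximize $\ip xu$. Comparison with $u_0$ gives the first inequality in (\ref{dir}). The ball of radius $\sqrt\lambda$ gives the second.

\medskip\noindent{\bf Step 2. Small polytopes.}
For each pair $i=(l,s)$ with $1\le l,s\le m$, choose a uniformly random unit vector $c_i\in E_l$. For a fixed unit vector $z$ and a uniformly random unit vector $\omega\in E_l$, we have $\Pr(|\ip\omega z|>\eta^2)\le2e^{-a\eta^4/2}$. Hence, with high probability, any two of the vectors in $\{c_i\}\cup\bigcup_lU_l$ have inner product at most $\eta^2$ in absolute value.

The {\it normals of index} $i=(l,s)$ are the unit vectors
\[
w=\frac{\pm u+\eta c_i}{\|\pm u+\eta c_i\|}\in E_l,\qquad u\in U_l .
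\]
The denominators lie in $[1,1+\eta^2]$. If $w\ne w'$ are normals of index $i$ and $i'\ne i$, then
\begin{equation}\label{gaps}
\ip w{w'}\le\frac12,\qquad
\ip w{c_i-c_{i'}}\ge\frac{\eta-2\eta^2-\eta^3}{1+\eta^2}\ge\frac\eta2 .
\end{equation}

Let $F_i$ consist of $\lfloor K^\eta\rfloor$ standard Gaussian vectors in $E_l$, multiplied by $h/\sqrt{2\eta\lambda}$. These points have length $O(\gamma)$. By Lemma \ref{cloud}, with high probability every $\conv(F_i)$ contains the centered ball of radius $h-\eta\gamma$ in $E_l$.

Call a normal $w$ of index $i$ {\it admissible} if $\ip wf\le h$ for all $f\in F_i$. Given $w$, this fails with probability at most $K^\eta\Pr(\zeta>\sqrt{2\eta\lambda})=o(1)$, where $\zeta$ is standard normal. The sets $F_{(l,s)}$ are independent for different $s$. So, except with probability $mK2^{-m}=o(1)$, every $u\in U_l$ has an index $i=(l,s)$ for which both of its normals are admissible.

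\medskip\noindent{\bf Step 3. The point set.}
For each $i=(l,s)$ and $f\in F_i$, let $Z_{i,f}$ consist of $\lfloor K^{1-2\eta}\rfloor$ standard Gaussian vectors in $E_l^\perp$, divided by $\sqrt{2m}$. By Lemma \ref{cloud}, with high probability every $\conv(Z_{i,f})$ contains the centered ball of radius $\rho$ in $E_l^\perp$. The Gaussian tail bound also gives, with high probability, $\ip wz\le2\sqrt{\lambda/m}=2\tau^2$ for all normals $w$ and all these points $z$.

Fix an outcome with all the properties above and those of Remark \ref{basepts}. The set $S$ consists of
\begin{align*}
&\text{the base points}\quad \tau c_i+f+z && (f\in F_i,\ z\in Z_{i,f}),\\
&\text{the apexes}\quad \tau c_i+(h+\gamma)w && (w\text{ an admissible normal of index }i).
\end{align*}
There are at most $3m^2K^{1-\eta}\le K$ points, because $\ln m=o(\lambda)$.

Consider the apex with index $i=(l,s)$ and normal $w$, and evaluate the functional $w$ on $S$. The apex exceeds the base points of index $i$ by at least $\gamma$, since $w$ is admissible and $z\perp E_l$. By (\ref{gaps}), it exceeds the other apexes of index $i$ by at least $(h+\gamma)/2\ge\gamma$. It exceeds all points of other indices by at least $\tau\eta/2-O(\gamma)-2\tau^2$, which is more than $\gamma$ because $\gamma=O(\tau^4)$ and $\tau\to0$. Thus $\gamma_*\ge(1-o(1))\gamma$.

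\medskip\noindent{\bf Step 4. Every kernel loses an apex.}
Given $N$, take $x,l,u$ as in (\ref{dir}). Choose $i=(l,s)$ for which both normals of $u$ are admissible. One of these normals, $w$, satisfies $|\ip xw|\ge\ip xu/(1+\eta^2)$. Let $p$ be its apex and put
\[
b=(1+2\eta)\gamma\,\frac{x}{\ip xw}\in N .
\]
The two inequalities in (\ref{dir}) give
\[
\|b\|\le(1+2\eta)(1+\eta^2)\sqrt{1+\eta}\,(1-6\eta)\sqrt{\lambda/m}\le e^{-3\eta}\sqrt{\lambda/m}\le\rho,
\qquad
\|\Pi_lb\|\le3\sqrt C\,\gamma .
\]
Write $p-b=\tau c_i+y+y'$, where $y=(h+\gamma)w-\Pi_lb\in E_l$ and $y'\in E_l^\perp$. Then $\|y'\|\le\rho$. Since $\ip yw=h-2\eta\gamma$, the choice of $h$ gives
\[
\|y\|^2\le(h-2\eta\gamma)^2+9C\gamma^2\le(h-\eta\gamma)^2 .
\]
Hence $y\in\conv(F_i)$, and $y'\in\conv(Z_{i,f})$ for every $f\in F_i$. It follows that $p-b$ is a convex combination of base points of index $i$. This proves (\ref{goal}) with $d=m$. Letting $\eta\to0$ and then $\beta_0\to\beta$ completes the proof of Theorem \ref{main}.
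\end{proof}

\section{Applications}\label{apps}

\noindent{\bf Optimal dimensions for a given robustness.}
Consider all polytopes, in any dimension, with at most $K$ vertices and $\gamma_*\ge\gamma$. Let $k^*(K,\gamma)$ be the least $k$ such that each of them has a faithful linear map into $\R^k$. Let $m^*(K,\gamma)$ be the largest $m$ such that one of them lies in $\R^m$ and has no faithful linear map into $\R^{m-1}$.

\begin{cor}\label{dims}
Let $K\to\infty$.

(i) For fixed $0<\gamma<1/\sqrt2$, $k^*\sim\theta\gamma^{-2}\ln K$, where $\theta\in(1,e)$ solves $\theta\ln\theta-\theta+1=2\gamma^2$.

(ii) If $\gamma\to0$ and $K\gamma^2\to\infty$, then $k^*\sim\gamma^{-2}\ln(K\gamma^2)$.

(iii) If $\gamma\to0$ and $\ln(1/\gamma)=o(\ln K)$, then $m^*\sim\sqrt2\,\gamma^{-1}\ln K$.
\end{cor}

\begin{proof}
Every polytope under consideration embeds isometrically in $\R^K$, so for (i) and (ii) we take $m=K$.

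(i): With $\alpha=\gamma^{-2}$ and $\kappa=\theta\alpha$, the equation $\varphi(\kappa,\alpha)=2$ becomes the stated equation for $\theta$. The root $\alpha$ is continuous and strictly increasing in $\kappa$. Apply Theorem \ref{main}(1) on either side of this $\kappa$.

(ii): For $k\sim(1\pm\eta)\gamma^{-2}\ln(K\gamma^2)$ we have $k=o(K)$, $\lambda=o(k)$ and $\Lambda\sim\ln(K\gamma^2)$. Theorem \ref{main}(2) gives $\gamma_c^2\sim\gamma^2/(1\pm\eta)$.

(iii): Take $j=1$, so that $\nu=0$ and $\beta=2$. For $m\sim(1-\eta)\sqrt2\lambda/\gamma$, Theorem \ref{main}(3) gives $\gamma_c>\gamma$. Its upper bound does not require $\ln m=o(\lambda)$, so it gives $\gamma_c<\gamma$ for all $m\ge(1+\eta)\sqrt2\lambda/\gamma$.
\end{proof}

\begin{remark}
As $\gamma\to1/\sqrt2$, the limiting robustness of the regular simplex, the value in (i) tends to $2e\ln K$. The same constant $2e$ appears in the strong threshold of \citet{DT}.
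\end{remark}

\noindent{\bf Vertex enumeration with multiple random projections.}
\citet{AKZ} suggest collecting vertices from several projections, each of which may lose some of them. Theorem \ref{survive} says how many projections suffice.

\begin{cor}\label{multi}
Suppose $\conv(S)$ has at most $K$ vertices and $\gamma_*\ge\gamma$. Let $q=\Pr(\chi_k^2\ge\gamma^{-2}\ln K)$.

(i) Each vertex survives a Gaussian projection to $\R^k$ with probability at least $q$. With probability at least $1-\delta$, every vertex survives at least one of $\lceil q^{-1}\ln(K/\delta)\rceil$ independent projections.

(ii) For $k=1$ and fixed $\gamma<1/\sqrt2$, the least possible survival probability of a vertex is $K^{-1/(2\gamma^2)+o(1)}$.
\end{cor}

\begin{proof}
(i): Appending zero coordinates to $S$ does not change the law of $TS$. So we may let $m\to\infty$ in (\ref{loss}), which gives the first claim. The second is a union bound.

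(ii): The lower bound is (i). For the upper bound, take the points $e_i/\sqrt2$, $1\le i<K$, and an apex $p$ at height $\gamma$ above their centroid in a new coordinate direction. For large $K$ this pyramid has diameter $1$ and robustness $\gamma$. Under $x\mapsto\ip gx$, the apex survives only if its image is the largest or the smallest. For fixed $\eta\in(0,1)$, this has probability at most
\[
2\Pr\Big(\max_{i<K}g_i\le\sqrt{2(1-\eta)\lambda}\Big)+2\Pr\Big(\ip gp\ge\sqrt{(1-\eta)\lambda}\Big).
\]
The first term is $\exp(-K^{\eta-o(1)})$. Since $\|p\|\to\gamma$, the second is $K^{-(1-\eta)/(2\gamma^2)+o(1)}$.
\end{proof}

The Random Separating Hyperplane Theorem of \citet{BKK} gives probability $K^{-\mathrm{poly}(1/\gamma)}$ for separation with a margin. Part (ii) gives the exact exponent when no margin is required.

\section{Conclusion}

We have determined the leading-order robustness needed to project a polytope without losing a vertex. In each of the three ranges of Theorem \ref{main}, there are polytopes on which no linear map improves on the guarantee of a random one. The theorem does not cover $K=O(k)$, $\ln K=\Omega(m)$ or $k\le(2e+o(1))\ln K$. It also leaves open the case in which $m-k=O(\ln K)$ and $K$ is polynomial in $m$. Theorem \ref{survive} still gives upper bounds in these cases, but we do not claim that they are sharp.

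\begin{thebibliography}{99}\small

\bibitem[Amelunxen et al.(2014)]{ALMT}
D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3:224--294, 2014.

\bibitem[Arriaga and Vempala(2006)]{AV}
R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 63:161--182, 2006.

\bibitem[arXiv:2612.27645(2026)]{Cones}
\emph{Extremal properties of circular cones}. Preprint, arXiv:2612.27645, 2026.

\bibitem[Awasthi et al.(2018)]{AKZ}
P. Awasthi, B. Kalantari and Y. Zhang. Robust vertex enumeration for convex hulls in high dimensions. arXiv:1802.01515, 2018.

\bibitem[Ball and Pajor(1990)]{BP}
K. Ball and A. Pajor. Convex bodies with few faces. \emph{Proc. Amer. Math. Soc.}, 110:225--231, 1990.

\bibitem[Bandeira et al.(2014)]{BMR}
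A. S. Bandeira, D. G. Mixon and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

\bibitem[Bhattacharyya et al.(2023)]{BKK}
C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

\bibitem[Blumer et al.(1989)]{BEHW}
A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.

\bibitem[Donoho and Tanner(2009)]{DT}
D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22:1--53, 2009.

\bibitem[Gluskin(1989)]{Glu}
E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sbornik}, 64:85--96, 1989.

\bibitem[Gordon(1988)]{Gor}
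Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, 1317:84--106, 1988.

\bibitem[G\"otze et al.(2019)]{GKZ}
F. G\"otze, Z. Kabluchko and D. Zaporozhets. Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184, 2019.

\bibitem[Haussler and Welzl(1987)]{HW}
D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem[Jain(2026)]{Jain}
V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem[Larsen and Nelson(2014)]{LN}
K. G. Larsen and J. Nelson. The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction. arXiv:1411.2404, 2014.

\bibitem[R\"orig and Sanyal(2009)]{RS}
T. R\"orig and R. Sanyal. Non-projectability of polytope skeleta. arXiv:0908.0845, 2009.

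\bibitem[Schneider(2014)]{Sch}
R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem[\v Sid\'ak(1967)]{Sid}
Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.

\bibitem[Vershynin(2018)]{Ver}
R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vu et al.(2017)]{VPL}
K. Vu, P.-L. Poirion and L. Liberti. Random projections for linear programming. arXiv:1706.02768, 2017.

\end{thebibliography}
\end{document}
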